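# A SHARP HÖLDER EXPONENT FOR SECOND-ORDER VARIATIONS OF LINEAR DISCRETE INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the inclusion $x_i\in A_ix_{i-1}+U_i$, $i=1,\dots,N$, $x_0\in U_0$, in $\mathbf R^3$, where the $A_i$ are invertible and the $U_i$ are strictly convex bodies with $C^{2,\alpha}$ boundaries, $0<\alpha\le 1$. We prove that the second-order variational inclusions yield the whole second-order quasitangent set to the reachable set, for all such data and at all boundary points, if and only if $\alpha>\max_{0\le s\le1}(s-s^N)$. The threshold is the same in $\mathbf R^n$, $n>3$, provided at most one principal curvature of each $U_i$ vanishes at the reference control.

**Keywords:** discrete inclusion, second-order tangent set, necessary optimality conditions, Minkowski sum.

**2020 Mathematics Subject Classification:** 49J53, 93C55, 52A20.

## 1. Introduction

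Our starting point is the Mayer problem

$$\text{minimize}\quad g(x_N)\tag{1.1}$$

subject to the discrete inclusion

$$x_i\in F_i(x_{i-1}),\quad i=1,\dots,N,\qquad x_0\in X_0,\tag{1.2}$$

in $\mathbf R^n$ and to the terminal constraint

$$x_N\in X_N.\tag{1.3}$$

For Lipschitz maps $F_i$, Cernea ([7]) derives second-order necessary conditions in two steps. First, an abstract condition of Zheng ([10]) is applied to the target $X_N$ and the reachable set $R$. Then the unknown second-order quasitangent set to $R$ is replaced by a subset, computed from a variational inclusion ([7, Theorem 3.3]).

We ask whether this inclusion of sets can be improved to an equality. We work in a very favourable case: $F_i(x)=A_ix+U_i$ and $X_0=U_0$, with invertible matrices $A_i$ and strictly convex bodies $U_i$ of class $C^{2,\alpha}$. Each boundary point of $R$ is then reached by a single trajectory, and the first-order approximation is exact. At second order the answer depends on the horizon, through the number

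$$\alpha_N=\max_{0\le s\le 1}(s-s^N).$$

Thus $\alpha_1=0$, $\alpha_2=1/4$, $\alpha_3=2/(3\sqrt3)$, and $\alpha_N=(N-1)N^{-N/(N-1)}$ for $N\ge2$. In particular $1-\alpha_N\sim(\log N)/N$.

In $\mathbf R^3$, equality holds for all such data if and only if $\alpha>\alpha_N$. For $N\ge2$ and $\alpha=\alpha_N$ we construct $N+1$ bodies that osculate the same parabolic cylinder, while their sum is flat to second order. They give a nonoptimal trajectory that satisfies the second-order condition of [7] strictly, although the abstract condition rejects it. In higher dimensions the threshold is the same if at most one principal curvature of each body vanishes at the reference control.

Since $R$ is a Minkowski sum, the closest earlier work is on the regularity of sums and projections of convex bodies. Sums preserve the class $C^{1,\alpha}$ (Krantz and Parks, [9]). If all summands but one have positive Gauss curvature, the implicit function theorem gives the second fundamental form of the sum (Belegradek and Jiang, [4, Lemma 2.2]). It is the parallel sum, in the sense of [2], of the forms of the summands. Second-order sufficient conditions play the same role in the sensitivity theory of [6].

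For degenerate curvature, Kiselman ([8]) proved that a plane shadow of a $C^{2,1}$ convex body in $\mathbf R^3$ has a twice differentiable boundary. He also showed that $C^\infty$ data need not give a $C^2$ boundary. Shadows of $C^2$ functions were studied by Ancona ([1]), and sums of plane bodies by Boman ([5]). Building an example from rescaled pieces that accumulate at a degenerate point is a device from [8] and [5].

Our question differs from that of twice differentiability. The quasitangent set is governed by an upper limit, so equality fails only if curvature is lost at *every* small scale. We show that one degenerate direction can cause such a loss only on a limited proportion of scales. The number $\alpha_N$ is the largest exponent for which $N$ directions, acting in turn, can cover all scales. To our knowledge, neither this threshold nor an equality theorem for degenerate data below $C^{2,1}$ was known.

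Section 2 contains the definitions and three lemmas. The equality theorem, the example and their consequences for (1.1)–(1.3) are in Section 3.

## 2. Preliminaries

We use the tangent sets of [3, 7].

**Definition 2.1.** Let $x\in X\subset\mathbf R^n$. The *quasitangent cone* and the *second-order quasitangent set* are

$$Q_xX=\{y;\ \operatorname{dist}(x+ty,X)=o(t)\text{ as }t\to0+\},$$

$$Q^2_{(x,y)}X=\{w;\ \operatorname{dist}(x+ty+t^2w,X)=o(t^2)\text{ as }t\to0+\}.$$

Let $\bar x=(\bar x_0,\dots,\bar x_N)$ solve (1.2), and let $R$ be the set of end points of all solutions. The variational inclusions along $\bar x$ are

$$y_0\in Q_{\bar x_0}X_0,\qquad (y_{i-1},y_i)\in Q_{(\bar x_{i-1},\bar x_i)}\operatorname{graph}F_i,\tag{2.1}$$

$$w_0\in Q^2_{(\bar x_0,y_0)}X_0,\qquad (w_{i-1},w_i)\in Q^2_{((\bar x_{i-1},\bar x_i),(y_{i-1},y_i))}\operatorname{graph}F_i,\tag{2.2}$$

for $i=1,\dots,N$. Let $W(y)$ be the set of end points $w_N$ of all solutions of (2.1)–(2.2) with $y_N=y$. For Lipschitz $F_i$, [7, Theorem 3.3] gives $W(y)\subset Q^2_{(\bar x_N,y)}R$.

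**Definition 2.2.** The inclusion (1.2) is *exact* at $\bar x_N$ if $W(y)=Q^2_{(\bar x_N,y)}R$ for every $y\in Q_{\bar x_N}R$.

**Hypothesis 2.3.** (i) $X_0=U_0$ and $F_i(x)=A_ix+U_i$, where the matrices $A_i$ are invertible.

(ii) $U_0,\dots,U_N$ are compact strictly convex sets with nonempty interior and boundary of class $C^{2,\alpha}$, $0<\alpha\le1$.

(iii) $\bar x_N\in\partial R$.

Assume this hypothesis. Put $M_i=A_N\cdots A_{i+1}$, $M_N=I$ and $K_i=M_iU_i$, so that $R=K_0+\dots+K_N$. The reference controls are $\bar u_0=\bar x_0$ and $\bar u_i=\bar x_i-A_i\bar x_{i-1}$. An outer normal to $R$ at $\bar x_N$ is an outer normal to each $K_i$ at $M_i\bar u_i$. By strict convexity, $\bar x$ is therefore the only trajectory ending at $\bar x_N$.

Translate the bodies so that all $\bar u_i=0$. Choose coordinates $(\xi,z)\in\mathbf R^{n-1}\times\mathbf R$ in which the common outer normal is $(0,-1)$, and define

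$$f_i(\xi)=\min\{z;\ (\xi,z)\in K_i\},\qquad f(\xi)=\min\{z;\ (\xi,z)\in R\},$$

with $\min\emptyset=+\infty$. These functions are convex and nonnegative, and

$$f(\xi)=\min\Big\{\sum_{i=0}^N f_i(\xi_i);\ \sum_{i=0}^N\xi_i=\xi\Big\}.\tag{2.3}$$

Near the origin, $K_i$ and $R$ coincide with the epigraphs of $f_i$ and $f$. Each $f_i$ is $C^{2,\alpha}$ near $0$ and vanishes only at $0$. Put $D_i=\nabla^2f_i(0)$ and introduce the parallel sum

$$q(v)=\min\Big\{\frac12\sum_{i=0}^N\langle D_iv_i,v_i\rangle;\ \sum_{i=0}^Nv_i=v\Big\}.\tag{2.4}$$

This minimum is attained, because it is the minimum of a nonnegative quadratic function on an affine space.

**Lemma 2.4.** *Assume Hypothesis* 2.3. *The end points of the solutions of* (2.1) *fill* $Q_0R=\{z\ge0\}$. *If* $y\in\{z>0\}$, *then* $W(y)=Q^2_{(0,y)}R=\mathbf R^n$. *If* $y=(v,0)$, *then*

$$W(y)=\{z\ge q(v)\},\qquad Q^2_{(0,y)}R=\{z\ge \bar q(v)\},$$

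*where*

$$\bar q(v)=\limsup_{t\to0+}\frac{f(tv)}{t^2}\le q(v).$$

*Hence the inclusion is exact at $\bar x_N$ if and only if $\bar q=q$.*

**Proof.** Near $0$ we have $0\le f\le f_0\le C|\xi|^2$. This gives $Q_0R=\{z\ge0\}$, and $Q^2_{(0,y)}R=\mathbf R^n$ for $y\in\{z>0\}$. Being convex, $f$ is $O(t)$-Lipschitz on balls of radius $O(t)$ about $0$. Thus $f(tv+t^2\xi)=f(tv)+O(t^3)$ for bounded $\xi$, which gives the formula for $Q^2_{(0,(v,0))}R$. The same argument applies to $K_i$, with $\frac12\langle D_iv,v\rangle$ in place of $\bar q(v)$.

The graph of $F_i$ is the image of $\mathbf R^n\times U_i$ under a linear isomorphism. So (2.1) says that the vectors $\eta_0=M_0y_0$ and $\eta_i=M_i(y_i-A_iy_{i-1})$ belong to $Q_0K_i=\{z\ge0\}$. Their sum is $y_N$, and the end points of (2.2) form the set $\sum_iQ^2_{(0,\eta_i)}K_i$.

If $y\in\{z>0\}$, take $\eta_0=y$ and the other $\eta_i$ zero. If $y=(v,0)$, then necessarily $\eta_i=(v_i,0)$ with $\sum v_i=v$, and the formula for $W(y)$ follows. Finally, $f(tv)\le\sum f_i(tv_i)$ gives $\bar q\le q$. ∎

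In dimension greater than three we shall also need the following assumption.

**Hypothesis 2.5.** $\dim\ker D_i\le1$ *for every $i$. Equivalently, at most one principal curvature of $\partial U_i$ vanishes at $\bar u_i$.*

The next lemma is standard.

**Lemma 2.6.** *Let $H(x,\omega)$ be convex in $x$ and of class $C^{2,\alpha}$ near $(x_0,\omega_0)$. Suppose that $H_x=0$ and that $H_{xx}$ is positive definite at this point. Then $\min_xH(x,\omega)$ is of class $C^{2,\alpha}$ near $\omega_0$. Its gradient and Hessian are $H_\omega$ and $H_{\omega\omega}-H_{\omega x}H_{xx}^{-1}H_{x\omega}$, evaluated at the minimizer.*

**Proof.** The implicit function theorem gives a $C^1$ solution $x(\omega)$ of $H_x=0$, which is a global minimizer by convexity. Differentiation gives the formulas. The Hessian is $\alpha$-Hölder because $x(\cdot)$ is locally Lipschitz. ∎

The number $\alpha_N$ enters through a covering lemma.

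**Lemma 2.7.** *Let $\alpha_N<\beta<1$ and $C_0>0$. There is no sequence $(L_T)$, indexed by all large integers $T$, for which the numbers $E_T=T-L_T$ and the intervals $J_T=[L_T,L_T/(1-\beta)]$ satisfy both of the following conditions:*

(i) $1\le L_T\le(1-\beta)T$;

(ii) *among any $N+1$ indices whose intervals have a common point, there are two with $|E_T-E_{T'}|\le C_0$.*

**Proof.** Suppose that such a sequence exists. By continuity there is a real number $\mu>N$ with

$$s-s^\mu\le\beta\qquad(0\le s\le1).\tag{2.5}$$

Put $\gamma=-\log(1-\beta)$. Form a graph on the integers $T_1\le T\le T_2$ by joining $T$ and $T'$ when $J_T\cap J_{T'}\ne\emptyset$ and $|E_T-E_{T'}|\le C_0$.

For a connected component $\Gamma$, let $u$ and $w$ be the least and the greatest $L_T$, $T\in\Gamma$. The union of its intervals is $J_\Gamma=[u,w/(1-\beta)]\subset[1,T_2]$. Its logarithmic length is

$$\Lambda=\Lambda_\Gamma=\log\frac{w}{(1-\beta)u}\ge\gamma.$$

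By (ii), no point belongs to more than $N$ of the intervals $J_\Gamma$. Therefore

$$\sum_\Gamma\Lambda_\Gamma\le N\log T_2.\tag{2.6}$$

We next bound the oscillation of $E_T$ on $\Gamma$. Every $J_T$ contains a point $e^{k\gamma}$, $k\in\mathbf Z$, and $J_\Gamma$ contains at most $2\Lambda/\gamma$ such points. By (ii), the values $E_T$ whose intervals contain a given point can be covered by $N$ intervals of length $2C_0$. Since $\Gamma$ is connected, the set $\{E_T;\ T\in\Gamma\}$ has no gap longer than $C_0$. Its diameter is thus at most $C_1\Lambda$, where $C_1=6NC_0/\gamma$.

Let $E=\max_{T\in\Gamma}E_T$. Then $\max\Gamma\le E+w$ and $E+u\le\min\Gamma+C_1\Lambda$. With $C_2=C_1+1/\gamma$ we obtain

$$\sum_{T\in\Gamma}\frac1T\le\frac1{T_1}+\log\frac{\max\Gamma}{\min\Gamma}\le\log\frac{E+w}{E+u}+\frac{C_2\Lambda}{T_1}.$$

Condition (i), at an index with $L_T=w$, gives $E\ge\beta w/(1-\beta)$. The quotient $(E+w)/(E+u)$ is nonincreasing in $E$. Hence, by (2.5) with $s=e^{-\Lambda/\mu}$,

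$$\frac{E+w}{E+u}\le\frac1{\beta+e^{-\Lambda}}\le e^{\Lambda/\mu}.$$

Summing over the components and using (2.6), we get

$$\log\frac{T_2}{T_1}\le N\Big(\frac1\mu+\frac{C_2}{T_1}\Big)\log T_2.$$

Fix $T_1$ so large that the coefficient of $\log T_2$ on the right is less than $1$. Letting $T_2\to\infty$ gives a contradiction. ∎

## 3. The main results

We begin with a statement about functions of two variables. It says that a loss of order $t^2$ cannot persist at all scales.

**Theorem 3.1.** *Let $\alpha_N<\alpha\le1$. Let $\phi_0,\dots,\phi_N$ be of class $C^{2,\alpha}$ near $(0,0)\in\mathbf R^2$ and convex in the second variable, with*

$$\phi_i(t,0)=0,\qquad\phi_i(0,\cdot)\ge0,\qquad\partial_1\partial_2\phi_i(0,0)=0.$$

*For $\theta\in\mathbf R^{N+1}$ put $\Phi(t,\theta)=\sum_i\phi_i(t,\theta_i)$. If $\sum_i\theta_i(t)=0$ and $\theta(t)\to0$ as $t\to0+$, then*

$$\limsup_{t\to0+}\frac{\Phi(t,\theta(t))}{t^2}\ge0.$$

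**Proof.** Suppose not. Then, for some $\delta>0$, we have $\Phi(t,\theta(t))\le-2(N+1)^2\delta t^2$ for all small $t>0$. Below, $C$ denotes constants that depend only on $N$ and the $\phi_i$.

Put $a(\theta)=\Phi(0,\theta)\ge0$ and $b(\theta)=\partial_t\Phi(0,\theta)$. Since $\partial_t^2\Phi(t,0)=0$, $b(0)=0$ and $\nabla b(0)=0$, for small $|\tau|$ and $|\theta|$ we have

$$|\Phi(\tau,\theta)-a(\theta)-\tau b(\theta)|\le C\tau^2|\theta|^\alpha,\qquad|b(\theta)|\le C|\theta|^{1+\alpha}.\tag{3.1}$$

*Step 1. Reduction to finitely many rays.* Let $\mathbf e_0,\dots,\mathbf e_N$ be the standard basis of $\mathbf R^{N+1}$. For $\theta=\theta(t)$ put $r_{ij}=\theta_i^+\theta_j^-/\sum_k\theta_k^+$, where $\theta_i^\pm$ are the positive and negative parts. Then $\sum_jr_{ij}=\theta_i^+$ and $\sum_ir_{ij}=\theta_j^-$. A convex function vanishing at $0$ is superadditive on each half-line, so

$$\sum_{i,j}\Phi\big(t,r_{ij}(\mathbf e_i-\mathbf e_j)\big)\le\Phi(t,\theta(t)).$$

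Thus there are $c=c(t)$ of the form $\mathbf e_i-\mathbf e_j$, $i\neq j$, and $r=r(t)>0$ such that $r(t)\to0$ and $\Phi(t,rc)\le-2\delta t^2$. By (3.1), $a(rc)+tb(rc)\le-\delta t^2$ for small $t$.

Define $\varepsilon=\varepsilon(t)=-b(rc)/r$ and $\lambda=\lambda(t)=\delta t/\varepsilon$. Then

$$0<\varepsilon\le Cr^\alpha,\qquad a(rc)\le t\varepsilon r,\qquad 0<\lambda\le r.\tag{3.2}$$

In particular, $\varepsilon$ and $\lambda$ tend to $0$ with $t$.

*Step 2. The function $b$ is almost linear on a long part of the ray.* Let $K$ be a large constant, fixed in this step and the next. Call $\rho>0$ *admissible for* $t$ if

$$\rho\le r,\qquad K^2t\le\varepsilon\rho^{1-\alpha}.$$

By convexity, $\Phi(\tau,\rho c)\le(\rho/r)\Phi(\tau,rc)$. Using (3.1), (3.2) and $(\rho/r)r^\alpha\le\rho^\alpha$, we find

$$a(\rho c)+\tau\big(b(\rho c)+\varepsilon\rho\big)\le t\varepsilon\rho+C\tau^2\rho^\alpha$$

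for all small $\tau$ of either sign. Take first $\tau=0$ and then $\tau=\pm\varepsilon\rho^{1-\alpha}/K$. For admissible $\rho$, the second choice gives $|b(\rho c)+\varepsilon\rho|\le C\varepsilon\rho/K$. So, if $K$ is large,

$$a(\rho c)\le t\varepsilon\rho,\qquad\tfrac12\varepsilon\rho\le|b(\rho c)|\le2\varepsilon\rho.\tag{3.3}$$

*Step 3. At most $N$ different orders of magnitude of $\varepsilon$ occur at one radius.* Suppose that $\rho$ is admissible for $N+1$ small numbers $t_0,\dots,t_N$, with corresponding $c_j$ and $\varepsilon_j$. We claim that two of the $\varepsilon_j$ differ by a factor of at most $8N$.

Regard the $c_j$ as $N+1$ oriented edges on $N+1$ vertices. They contain a cycle, possibly of length two. Hence there are disjoint sets $P$ and $S$ of indices, with $|P\cup S|\ge2$, such that $\sum_Pc_j=\sum_Sc_j$. Put $\zeta=\frac{\rho}{N+1}\sum_Pc_j$. By convexity and $\Phi(\cdot,0)=0$,

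$$(N+1)\big(\Phi(\tau,\zeta)+\Phi(-\tau,\zeta)\big)\le\sum_P\Phi(\tau,\rho c_j)+\sum_S\Phi(-\tau,\rho c_j).$$

By (3.1) and $a\ge0$, the left side is at least $-C\tau^2\rho^\alpha$. Expanding the right side and using both signs of $\tau$, we obtain

$$\Big|\sum_Pb(\rho c_j)-\sum_Sb(\rho c_j)\Big|\le\frac1{|\tau|}\sum_{P\cup S}a(\rho c_j)+C|\tau|\rho^\alpha.$$

Let $\varepsilon_*$ be the largest $\varepsilon_j$ with $j\in P\cup S$, and take $|\tau|=\varepsilon_*\rho^{1-\alpha}/K$. By (3.3) and admissibility, the right side is at most $C\varepsilon_*\rho/K$. We fix $K$ so that this is at most $\varepsilon_*\rho/4$.

One term on the left has modulus at least $\varepsilon_*\rho/2$. The other terms, at most $N$ in number, must therefore have total modulus at least $\varepsilon_*\rho/4$. By (3.3), one of them has $\varepsilon_j\ge\varepsilon_*/(8N)$. This proves the claim.

*Step 4. Passage to logarithms.* Fix $\beta$ with $\alpha_N<\beta<\alpha$. Since $\lambda\to0$ and $(1-\alpha)/(1-\beta)<1$, for small $t$ we have

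$$\lambda^{(1-\alpha)/(1-\beta)}\ge K^2\lambda/\delta=K^2t/\varepsilon.$$

So every $\rho\in[\lambda^{1/(1-\beta)},\lambda]$ is admissible for $t$.

At $\rho=\lambda^{1/(1-\beta)}$, (3.1) and (3.3) give $\varepsilon\le C\rho^\alpha$. Hence

$$\delta t=\varepsilon\lambda\le C\rho^{1+\alpha-\beta}\le\delta\rho$$

for small $t$. In other words, $\lambda\ge t^{1-\beta}$.

For large integers $T$ put $L_T=-\log\lambda(e^{-T})$. Condition (i) of Lemma 2.7 has just been checked. If $\sigma\in J_T$, then $e^{-\sigma}$ is admissible for $e^{-T}$. Moreover $E_T=\log(\delta/\varepsilon(e^{-T}))$. So Step 3 gives condition (ii) with $C_0=\log(8N)$. This contradicts Lemma 2.7. ∎

We can now turn the inclusion of [7, Theorem 3.3] into an equality.

**Theorem 3.2.** *Assume Hypothesis* 2.3 *with $\alpha>\alpha_N$. If $n\geq4$, assume also Hypothesis* 2.5. *Then* (1.2) *is exact at $\bar x_N$.*

**Proof.** If some $D_i=0$, then $0\le\bar q\le q=0$ and we are done. If $n\le3$ and no $D_i$ is zero, Hypothesis 2.5 holds automatically. So we may assume it in all cases. Choose a unit vector $d\in\mathbf R^{n-1}$ that is orthogonal to none of the nontrivial kernels. Then every $D_i$ is positive definite on $d^\perp$.

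Fix $v$, and let $(v_i)$ attain the minimum in (2.4). By the Lagrange rule there is a vector $p$ with $D_iv_i=p$ for all $i$. Define

$$H_i(t,\xi)=f_i(tv_i+\xi)-t\langle p,\xi\rangle,\qquad G_i(t,\theta)=\inf\{H_i(t,\xi);\ \langle d,\xi\rangle=\theta\},$$

where $\theta\in\mathbf R$. The function $H_i$ is convex in $\xi$, so $G_i$ is convex in $\theta$. At the origin $H_i$ and its gradient vanish, and

$$\partial_t\nabla_\xi H_i=D_iv_i-p=0,\qquad\partial_t^2H_i=\langle D_iv_i,v_i\rangle.$$

Apply Lemma 2.6 to the minimization over the component of $\xi$ in $d^\perp$. It shows that $G_i$ is $C^{2,\alpha}$ near the origin, with

$$\partial_t\partial_\theta G_i(0,0)=0,\qquad G_i(t,0)=\tfrac12\langle D_iv_i,v_i\rangle t^2+o(t^2).$$

Also $G_i(0,\cdot)\ge0=G_i(0,0)$. Hence the functions $\phi_i(t,\theta)=G_i(t,\theta)-G_i(t,0)$ satisfy the assumptions of Theorem 3.1.

By (2.3), for small $t>0$ we can write $f(tv)=\sum f_i(tv_i+\xi_i(t))$ with $\sum\xi_i(t)=0$. Each term tends to $0$. Since $K_i$ is compact and meets $\{z=0\}$ only at the origin, $\xi_i(t)\to0$. With $\theta_i(t)=\langle d,\xi_i(t)\rangle$ we get

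$$f(tv)=\sum_iH_i(t,\xi_i(t))\ge\sum_iG_i(t,\theta_i(t))=q(v)t^2+\Phi(t,\theta(t))+o(t^2).$$

Theorem 3.1 gives $\bar q(v)\ge q(v)$, and Lemma 2.4 completes the proof. ∎

In particular, under these assumptions, if $f$ has a second-order expansion at $0$, then its quadratic term is the parallel sum $q$. The next theorem shows that both statements fail at the critical exponent.

**Theorem 3.3.** *Let $N\ge2$, $n\ge3$ and $\alpha=\alpha_N$. There is an inclusion with $A_i=I$ and $\bar x=0$ that satisfies Hypotheses* 2.3 *and* 2.5 *and for which, with $v=(1,0,\dots,0)$,*

$$q(v)=\frac1{2(N+1)},\qquad\bar q(v)=0.$$

*For $n=3$ one has $D_i=\operatorname{diag}(1,0)$ for all $i$, while $f(\xi)=o(|\xi|^2)$.*

**Proof.** We first take $n=3$.

*Step 1. The building block.* Let $\eta\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$. Let $\omega$ be a smooth even convex function that vanishes on $[-\frac12,\frac12]$ and has $\omega''$ compactly supported. Put

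$$\Psi(p,\theta)=-p\theta\big(1-\eta(p)\eta(\theta)\big)+\omega(\theta).$$

We have $\partial_\theta^2\Psi=p\eta(p)(\theta\eta(\theta))''+\omega''(\theta)$. The first term is bounded and is supported in $1\le|\theta|\le2$. Taking $\omega''$ large there, we make $\Psi$ convex in $\theta$. The derivatives of $\Psi$ of orders two and three are bounded.

Choose $\kappa\ge1$ with $\omega(\theta)\le\kappa|\theta|$. Then

$$\Psi(p,\theta)=0\quad\text{if }|p|\le1,\ |\theta|\le\tfrac12,\tag{3.4}$$

$$\Psi(p,\theta)\le-\tfrac12p\theta\quad\text{if }|p|\ge2\kappa,\ p\theta>0.\tag{3.5}$$

*Step 2. The scales.* Let $s=N^{-1/(N-1)}$, so that $s-s^N=\alpha$. Put $\rho_k=\exp(k-s^{-k})$. Then $\rho_k/\rho_{k-1}\to0$, and

$$\frac{\rho_k^\alpha\,\rho_{k-N}}{\rho_{k-1}}=e^{\alpha k-N+1}\longrightarrow\infty.\tag{3.6}$$

Fix a large $k_0$. Define $\varphi_0=0$ and, for $i=1,\dots,N$,

$$\varphi_i(p,\theta)=\sum_{k\ge k_0,\ k\equiv i\ (\mathrm{mod}\ N)}\rho_k^{2+\alpha}\,\Psi\Big(\frac p{\rho_k},\frac\theta{\rho_k}\Big).$$

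The $k$-th term vanishes near the origin, and its Hessian is bounded by $C\rho_k^\alpha$. So the series converges in $C^2$ on compact sets. Over a distance $\ell$ the Hessian of the sum changes by at most

$$C\sum_k\rho_k^\alpha\min\{1,\ell/\rho_k\}\le C'\ell^\alpha,$$

since $\rho_{k+1}\le\rho_k/2$ and $0<\alpha<1$. Thus $\varphi_i$ is $C^{2,\alpha}$, is convex in $\theta$, and vanishes at the origin with its first and second derivatives. For large $k_0$ we also have $\sum_i|\partial_p^2\varphi_i|\le\frac12$ everywhere.

Given a small $p\ne0$, choose $k$ with $2\kappa\rho_k\le|p|<2\kappa\rho_{k-1}$. Let $i\in\{1,\dots,N\}$ be congruent to $k$ modulo $N$, and put

$$\theta_p=\tfrac12\rho_{k-N}\operatorname{sign}p.$$

Since $N\ge2$ and $k$ is large, $|p|\le\rho_{k-N}$. By (3.4), the terms of $\varphi_i(p,\theta_p)$ with index at most $k-N$ vanish. By (3.5), all the remaining terms are negative, and the $k$-th is at most $-\frac14\rho_k^\alpha\rho_{k-N}|p|$. From (3.6) we conclude that

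$$\varphi_i(p,\theta_p)/p^2\longrightarrow-\infty\qquad(p\to0),\tag{3.7}$$

where $i$ depends on $p$. Moreover $|p|\ge\rho_k$ and $\log\rho_{k-N}/\log\rho_k\to s^N$, so

$$|\theta_p|\le|p|^{s^N/2}\quad\text{for small }p.\tag{3.8}$$

*Step 3. The bodies.* Let $\psi$ be the even smooth function with $\psi(0)=\psi'(0)=0$ and $\psi''(\theta)=e^{-1/\theta^2}$. It is strictly convex, and all its derivatives vanish at $0$. For $i=0,\dots,N$ put

$$h_i(\xi_1,\xi_2)=\max_{p\in\mathbf R}\Big\{p\xi_1-\frac{p^2}2+\varphi_i(p,\xi_2)\Big\}+\psi(\xi_2).\tag{3.9}$$

The expression in braces is uniformly concave in $p$. Its maximizer is the unique solution of $\xi_1=p-\partial_p\varphi_i(p,\xi_2)$. By Lemma 2.6, $h_i$ is locally $C^{2,\alpha}$, with

$$h_i(0)=0,\qquad\nabla h_i(0)=0,\qquad\nabla^2h_i(0)=\operatorname{diag}(1,0).$$

The maximum in (3.9) is a supremum of convex functions of $\xi$. Its second derivative in $\xi_1$ is $1/(1-\partial_p^2\varphi_i)>0$. Since $\psi$ is strictly convex, so is $h_i$.

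Let $\chi(u)=(\max\{|u|^2-1,0\})^4$ and

$$U_i=\{(\xi,z);\ h_i(\xi)-z+\chi(\xi,z)\le0\}.$$

The defining function is convex, coercive, locally $C^{2,\alpha}$, and negative at $(0,\frac12)$. So $U_i$ is a convex body with $C^{2,\alpha}$ boundary.

If this boundary contained a segment, both $h_i$ and $\chi$ would be affine on it. The segment would then be vertical and $\chi$ would vanish on it, which is incompatible with $h_i(\xi)-z+\chi=0$. Hence $U_i$ is strictly convex. It lies in the epigraph of $h_i$ and coincides with it in the unit ball. Thus $f_i=h_i$ near $0$, Hypotheses 2.3 and 2.5 hold, and $q(\xi)=\xi_1^2/(2(N+1))$.

*Step 4. The sum is flat.* Fix $\Lambda>0$. For small $p\neq0$ take $i$ and $\theta_p$ as in Step 2, and put $\xi_p=p-\partial_p\varphi_i(p,\theta_p)$. Then $\xi_p\to0$ as $p\to0$, and $p$ is the maximizer in (3.9) at $(\xi_p,\theta_p)$.

Decompose $(\xi_p,0)=(\xi_p,\theta_p)+(0,-\theta_p)$ in (2.3), using the bodies $U_i$ and $U_0$. By (3.8), $\psi(\theta_p)=o(p^2)$. Together with (3.7) this gives, for all small $p$,

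$$0\le f(\xi_p,0)\le p\xi_p-\frac{p^2}2+\varphi_i(p,\theta_p)+2\psi(\theta_p)\le p\xi_p-\Lambda p^2.$$

It follows that $\xi_p/p\ge\Lambda$. By convexity,

$$f(\Lambda p,0)\le\frac{\Lambda p}{\xi_p}f(\xi_p,0)\le\Lambda p^2.$$

So $f(\xi_1,0)\le\xi_1^2/\Lambda$ for all small $\xi_1$. As $\Lambda$ is arbitrary, $f(\xi_1,0)=o(\xi_1^2)$. Also $f(0,\xi_2)\le\psi(\xi_2)$. Convexity now gives $f(\xi)=o(|\xi|^2)$.

For $n>3$, add $\frac12(\xi_3^2+\dots+\xi_{n-1}^2)$ to every $h_i$. The kernels of the $D_i$ remain one-dimensional, and the estimate of $f$ on the $\xi_1$-axis is unchanged. ∎

We return to problem (1.1)–(1.3). Let $g$ be of class $C^2$, and let $X_N$ be a closed set containing $\bar x_N$. Call $y\in Q_{\bar x_N}R\cap Q_{\bar x_N}X_N$ *critical* if $\langle\nabla g(\bar x_N),y\rangle=0$. The second-order condition of [7, Theorem 3.4], taken over all first-order variations, reads

$$\langle\nabla g(\bar x_N),w\rangle+\tfrac12\langle\nabla^2g(\bar x_N)y,y\rangle\ge0\tag{V}$$

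for all critical $y$ and all $w\in W(y)\cap Q^2_{(\bar x_N,y)}X_N$. The abstract condition of [10], which we call (A), is the same inequality for all critical $y$ and all $w\in Q^2_{(\bar x_N,y)}R\cap Q^2_{(\bar x_N,y)}X_N$. Clearly (A) implies (V).

**Theorem 3.4.** *Let $n\ge3$, $N\ge1$ and $0<\alpha\le1$. Consider all inclusions and trajectories that satisfy Hypothesis* 2.3 *and, if $n\ge4$, Hypothesis* 2.5. *The following statements are equivalent.*

(a) $\alpha>\alpha_N$.

(b) *Every such inclusion is exact at $\bar x_N$.*

(c) *For every such inclusion, every $g\in C^2$ and every closed $X_N\ni\bar x_N$, condition* (V) *implies condition* (A).

*If $\alpha\le\alpha_N$, there is a counterexample to* (c) *in which $g$ is quadratic, $X_N$ is a plane, and the constraint qualification and the first-order condition of* [7, Theorem 3.4] *hold. In this example* (V) *is strict for every critical $y\ne0$, but $\bar x$ is not locally optimal.*

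**Proof.** Theorem 3.2 shows that (a) implies (b), and (b) obviously implies (c). Suppose that $0<\alpha\le\alpha_N$. Then $N\ge2$, and the bodies of Theorem 3.3 are of class $C^{2,\alpha}$. Take these bodies together with

$$X_N=\{\xi_2=\dots=\xi_{n-1}=0\},\qquad g(\xi,z)=z-\frac{\xi_1^2}{4(N+1)}.$$

With the initial cone $Q_0X_0$, the adjoint vectors in the constraint qualification of [7] are constant in $i$ and are multiples of $(0,1)$. No nonzero vector of this kind is orthogonal to $X_N$, so the qualification holds. The first-order condition holds because $Q_0R=\{z\ge0\}$.

The critical directions are $y=(\xi_1,0,\dots,0)$. By Lemma 2.4, the left side of (V) is at least

$$\frac{\xi_1^2}{2(N+1)}-\frac{\xi_1^2}{4(N+1)}=\frac{\xi_1^2}{4(N+1)},$$

which is positive for $y\ne0$. On the other hand, $\bar q(v)=0$ for $v=(1,0,\dots,0)$. So $w=0$ is allowed in (A) for $y=(v,0)$, and it violates (A).

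Finally, the points $(tv,f(tv))$ lie in $R\cap X_N$ and have cost $-t^2/(4(N+1))+o(t^2)<0$. As in the proof of Theorem 3.2, the trajectories ending at these points tend to $\bar x$ as $t\to0+$. ∎

**Remark 3.5.** For $n\ge4$, Hypothesis 2.5 cannot simply be omitted from Theorem 3.2. Let $m=n-2$, and take the functions $\varphi_1,\dots,\varphi_m$ constructed above for the horizon $m$. Define two bodies as in Step 3 of the proof of Theorem 3.3, from

$$h_0=\frac{\xi_1^2}2+\sum_{j=1}^m\psi(\xi_{j+1}),$$

$$h_1=\max_p\Big\{p\xi_1-\frac{p^2}2+\sum_{j=1}^m\varphi_j(p,\xi_{j+1})\Big\}+\sum_{j=1}^m\psi(\xi_{j+1}).$$

Since $\varphi_j(p,0)=0$, Step 4 applies with $\theta_p$ placed in the coordinate $\xi_{i+1}$. It gives $\bar q(v)=0$, whereas $q(v)=\frac14$. So exactness can fail for $N=1$ with bodies of class $C^{2,\alpha_{n-2}}$. We do not know the sharp exponent for $n\ge4$ without Hypothesis 2.5.
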